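\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\alp}{\alpha}
\newcommand{\kap}{\kappa}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}{\sqrt{n}}
\numberwithin{equation}{section}

\begin{document}

\title{Minimizing the Probability of Drawdown When Full Reinsurance Is Almost Affordable: Exact Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
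\maketitle

\begin{abstract}
In this paper, we ask how the minimum probability of drawdown in the Cram\'er-Lundberg model vanishes as the gap $\kap$ between the mean-variance price of full reinsurance and the insurer's premium income goes to $0$. We find an explicit expression, built from a renewal function and two relative entropies, whose relative error goes to $0$ uniformly over the whole state space, and we construct asymptotically optimal strategies. Claims may be heavy-tailed. We show that every constant treaty is suboptimal, at every state, by a factor of order at least $1/\kap$. We further show how fast $\kap$ may vanish in the $n$-scaled model before the diffusion approximation fails, and we compute the limit that replaces it. For exponential claims, the transition occurs when $\kap$ is of order $n^{-1/2}\ln n$.
\end{abstract}

\section{Introduction}

An insurer is in drawdown once its surplus has fallen below a fixed fraction $\alp\in[0,1)$ of the highest level reached so far; ruin is the case $\alp=0$. Reinsurance makes this event less likely, and an insurer that could pay for full reinsurance out of its income would avoid it altogether. Thus, the risk of drawdown is due entirely to the amount $\kap>0$ by which the price of full reinsurance exceeds that income.

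For diffusion models, the minimum probability of drawdown is known explicitly. Angoshtari et al.\ \cite{ABY} compute it when the control is investment, and Han et al.\ \cite{HLY} compute it when the control is per-loss reinsurance priced by the mean-variance principle. Less is known for the Cram\'er-Lundberg (CL) model, even when $\alp=0$. Schmidli \cite{S01} and Hipp and Vogt \cite{HV} characterize the minimum probability of ruin by a Hamilton-Jacobi-Bellman (HJB) equation, which they solve numerically. Schmidli \cite[Chapter 4]{S08} obtains Cram\'er-Lundberg approximations for large surplus, with constants that are not explicit.

For this reason, researchers compare the CL model with its diffusion limit; see B\"auerle \cite{B04} and Cohen and Young \cite{CY}, and see Abeille et al.\ \cite{ABC} for correction terms in other controlled jump models. Liang et al.\ \cite{LLY} study the minimum probability of ruin when claims are made $n$ times more frequent and $\sn$ times smaller. The work closest to this paper is Azcue et al.\ \cite{ALMY}. They bound the error of the diffusion approximation for drawdown by $\mO(n^{-1/2})$, and they obtain the same bound for the loss from using the constant treaty that is optimal for the diffusion. Their scaling keeps $\kap$ fixed, and their constants depend on $\kap$.

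In this paper, we let $\kap\downarrow0$. The controlled surplus then keeps its jumps, and yet the problem can be solved explicitly in the limit. We prove that the minimum probability of drawdown $\psi$, at surplus $x$ and running maximum $m$, satisfies
\[
\psi(x,m)\sim\Phi(x-\alp m)+\frac{\alp}{1-\alp}\,\Phi\big((1-\alp)m\big)
\]
uniformly in $(x,m)$, in which $\Phi$ is given by the inverse of a renewal function. Two consequences contrast with the diffusion picture. First, $\psi$ goes to $0$ even at the drawdown level $x=\alp m$, where its diffusion approximation equals $1$. Second, no constant treaty comes within a bounded factor of $\psi$ at any state. We then let $n\to\infty$ and $\kap\to0$ together, and we find exactly when the diffusion approximation and its treaty remain valid. We know of no earlier analysis of either limit, including for ruin.

Several of our tools are borrowed. The comparison method is that of \cite{CY,LLY,ALMY}. The passage from ruin to drawdown has the form of the tax identity of Albrecher and Hipp \cite{AH}, and \cite{ALMY} uses it for exponential functions. Taking the slope of the value function as the independent variable is a form of the Legendre transform, which Milevsky et al.\ \cite{MMY}, among others, apply to ruin problems for diffusions.

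Section \ref{sec:model} contains the model and a comparison lemma. In Section \ref{sec:ingr}, we study the adjustment coefficient and the renewal function from which $\Phi$ is built. In Section \ref{sec:main}, we prove the asymptotic formula and the result on constant treaties, and in Section \ref{sec:scaled}, we treat the scaled model.

\section{Cram\'er-Lundberg model and a comparison lemma}\label{sec:model}

\subsection{Reinsurance and the probability of drawdown}

We use the model of \cite{ALMY}. Claims arrive at the Poisson rate $\la$, and their sizes are independent copies of $Y>0$. Let $b\in(0,\infty]$ denote the essential supremum of $Y$. Given loadings $\theta,\eta\ge0$, not both zero, define
\[
\pi(y)=(1+\theta)y+\frac{\eta}{2}\,y^2,\qquad \vp=\pi'(Y)=1+\theta+\eta Y>1 .
\]
A \emph{retention function} is a Borel function with $0\le R(y)\le y$; we write $R$ for $R(Y)$. An insurer that retains $R$ pays the reinsurer at the rate $\la\E\pi(Y-R)$. Its income rate $c$ lies in $(\la\E Y,\la\E\pi(Y))$, and we set $\kap=\la\E\pi(Y)-c$. The net premium rate equals
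\begin{equation}\label{eq:p}
p_R=-\kap+\la\E\big(\pi(Y)-\pi(Y-R)\big)=-\kap+\la\E\Big(\vp R-\frac{\eta}{2}R^2\Big),
\end{equation}
and $R$ is \emph{admissible} if it satisfies the net-profit condition $p_R>\la\E R$. An admissible strategy $\mR=\{R_t\}$ is a predictable process of admissible retention functions. A constant strategy is also called a \emph{constant treaty}.

Under $\mR$, the surplus $X$ starts at $x$, grows at the rate $p_{R_t}$, and drops by $R_t(y)$ if a claim of size $y$ arrives at time $t$. Let $M_t=m\vee\sup_{s\le t}X_s$ and $\tau=\inf\{t:X_t<\alp M_t\}$. On $\mD=\{(x,m)\in\R_+^2:\alp m\le x\le m\}$, define
\[
\psi(x,m;\mR)=\pr(\tau<\infty),\qquad \psi(x,m)=\inf_{\mR}\psi(x,m;\mR),
\]
with the infimum taken over admissible strategies. We let $\kap\downarrow0$ by increasing $c$. Through Section \ref{sec:main}, we assume the following.

\begin{assumption}\label{as}
$\E(Y^2)<\infty$, and
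\[
\limsup_{d\uparrow b}\frac{\E(\pi(Y)\mid Y>d)}{\pi(d)}<\infty,\qquad
\limsup_{d\uparrow b}\frac{\E(Y\mid Y>d)}{\pi(d)}<1 .
\]
\end{assumption}

\begin{remark}
Assumption {\rm\ref{as}} holds for bounded, gamma, Weibull, and lognormal claims, and under the tail condition in {\rm\cite[Proposition 4.2]{ALMY}}. If $\eta>0$, it holds whenever $\E(Y^2\mid Y>d)=\mO(d^2)$, which includes every Pareto distribution with finite variance. \qed
\end{remark}

Define $T(t)=\la\E(\pi(Y)-t)_+$, and let $B=B_\kap>0$ be the unique solution of
\begin{equation}\label{eq:B}
T(B)=\kap .
\end{equation}
By Assumption \ref{as}, there exist $L>1$ and $t_0\in(0,\pi(b))$ such that, for $t\ge t_0$ and $E=\{\pi(Y)>t\}$,
\begin{equation}\label{eq:L}
\E(\pi(Y);E)\le Lt\,\pr(E),\qquad \E(Y;E)\le(1-1/L)\,t\,\pr(E).
\end{equation}
Because $B\uparrow\pi(b)$ as $\kap\downarrow0$, we may assume $B\ge t_0$. The first inequality in \eqref{eq:L} gives $T(t)\le-LtT'(t)$ for almost every $t\ge t_0$; hence,
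\begin{equation}\label{eq:Ttail}
T(Be^s)\le\kap e^{-s/L},\qquad s\ge0 .
\end{equation}
The letters $C$ and $\nu$ denote positive constants that may change from line to line. Through Section \ref{sec:main}, they depend only on $\la$, $\theta$, $\eta$, $\alp$, and the law of $Y$.

\subsection{Comparison lemma}

Let $\mathcal U$ be the set of functions $u:\R\to(0,1]$ that equal $1$ on $(-\infty,0)$, are continuously differentiable on $[0,\infty)$ with $u'<0$, and vanish at $+\infty$. For $u\in\mathcal U$ and $x\ge0$, define
\begin{equation}\label{eq:gen}
\mL^Ru(x)=p_Ru'(x)+\la\E\big(u(x-R)-u(x)\big)=|u'(x)|\,\big(\kap-\la\E J(R)\big),
\end{equation}
in which
\[
J(r)=\vp r-\frac{\eta}{2}\,r^2-\frac{u(x-r)-u(x)}{|u'(x)|}\,.
\]
By separating the cases $R\le x$ and $R>x$, and by using $J(0)=0$, we see that
\begin{equation}\label{eq:split}
J(R)\le\max_{0\le r\le x\wedge Y}J(r)+\left(\pi(Y)-\frac{1-u(x)}{|u'(x)|}\right)_+ .
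\end{equation}
Finally, set $\beta=\alp/(1-\alp)$ and
\begin{equation}\label{eq:hat}
\hat u(x,m)=1-\big(1-u(x-\alp m)\big)\big(1-u((1-\alp)m)\big)^\beta .
\end{equation}
The next lemma adapts Theorems 2.1 and 2.2 of \cite{ALMY} to feedback strategies and heavy tails.

\begin{lemma}\label{lem:comp}
Let $u\in\mathcal U$.
\begin{enumerate}
\item[$(i)$] If $\mL^Ru\ge0$ on $[0,\infty)$ for every admissible $R$, then $\hat u\le\psi$ on $\mD$.
\item[$(ii)$] Suppose $R(x,y)$ is Borel and, for each $x\ge0$, $R(x,\cdot)$ is admissible with $\mL^{R(x,\cdot)}u(x)\le0$. Then, the strategy $R_t=R(X_{t^-}-\alp M_t,\cdot)$ satisfies $\psi(\cdot,\cdot;\mR)\le\hat u$ on $\mD$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u(0)=1$, then the hypothesis of (i) fails at $0$, and (ii) is trivial at $m=0$. In every other case, $\hat u$ is continuously differentiable on the part of $\mD$ that $(X,M)$ can visit. We have $\hat u=1$ for $x<\alp m$, and $\hat u_m(m,m)=0$ because $\beta(1-\alp)=\alp$. The process $M$ is continuous and increases only when $X=M$. Therefore,
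\[
\hat u(X_{t\wedge\tau},M_{t\wedge\tau})-\int_0^{t\wedge\tau}\big(1-u((1-\alp)M_s)\big)^\beta\,\mL^{R_s}u(X_s-\alp M_s)\,ds
\]
is a martingale.

Choose $k$ so that $\la\E(\vp Y;\vp>k)\le\kap/2$. For admissible $R$, we have $\kap<\la\E(\vp R)\le k\la\E R+\kap/2$, so $\kap/(2k)\le p_R\le c$. This bound shows that the feedback dynamics in (ii) can be solved between claims by separating variables. (After $\tau$, the insurer buys no reinsurance.) It also shows that $X$ reaches any level $N>m$ unless drawdown occurs first, because there are arbitrarily long periods without claims.

In case (i), stopping at $\tau$ or at the level $N$ gives $\hat u(x,m)\le\pr(\tau<\infty)+\hat u(N,N)$; let $N\to\infty$. In case (ii), we have $\pr(\tau\le t)\le\E\hat u(X_{t\wedge\tau},M_{t\wedge\tau})\le\hat u(x,m)$; let $t\to\infty$.
\end{proof}

\subsection{Outline of the argument}

\begin{enumerate}
\item Far from the drawdown level, $\psi$ decays at the rate of the maximum adjustment coefficient $\rho$. In Section \ref{sec:rho}, we show that $\rho$ is of order $1/\kap$.
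\item Within a distance of order $\kap$ from that level, a retention either is of order $\kap$ or causes drawdown. This suggests dropping from \eqref{eq:split} the term $\eta r^2/2$, the constraint $r\le Y$, and the term $u(x)$ in $1-u(x)$. In Section \ref{sec:ren}, we solve the resulting HJB equation exactly.
\item In Section \ref{sec:bounds}, we join these two descriptions by a change of scale, which yields a subsolution and a supersolution whose ratio is close to $1$ on all of $[0,\infty)$.
\end{enumerate}

\section{Adjustment coefficient and a renewal function}\label{sec:ingr}

Define the positive constants
\[
a=\la\E(\vp-1),\qquad H_1=\la\E(\vp-1-\ln\vp),\qquad H_2=\la\E(\vp\ln\vp-\vp+1).
\]
The last two are the relative entropy rates, in the two directions, between the true claim process and the one in which claims of size $y$ arrive $\pi'(y)$ times as often.

\subsection{Maximum adjustment coefficient}\label{sec:rho}

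For $k>0$, define
\begin{equation}\label{eq:Lam}
\Lambda(k)=\la\E\max_{0\le r\le Y}\Big\{\vp r-\frac{\eta}{2}\,r^2-\frac{e^{kr}-1}{k}\Big\}.
\end{equation}
This function decreases continuously and strictly from $\la\E(\pi(Y)-Y)>\kap$ to $0$. Let $\rho$ solve $\Lambda(\rho)=\kap$, and let $R^\rho$ be the maximizer at $k=\rho$. These are the maximum adjustment coefficient and its treaty from \cite[Proposition 3.1]{ALMY}. Set $\gamma=\kap\rho$.

\begin{lemma}\label{lem:rho}
We have $\rho R^\rho\le\ln\vp$. As $\kap\downarrow0$, $\rho R^\rho\to\ln\vp$ and $\gamma\uparrow H_2$. Moreover, for small $\kap$,
\begin{equation}\label{eq:slack}
\Lambda\big((1+t)\rho\big)\le\kap\,(1-t/4),\qquad0\le t\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The substitution $s=kr$ gives
\[
h(k):=k\Lambda(k)=\la\E\max_{0\le s\le kY}\Big\{\vp s-\frac{\eta s^2}{2k}-e^s+1\Big\}.
\]
The maximizer is at most $\ln\vp$ and converges to $\ln\vp$ as $k\to\infty$, and $h$ increases to $H_2$. The first claims follow because $\rho\uparrow\infty$ and $\gamma=h(\rho)$. Next, $h$ is concave because $s^2/k$ is jointly convex. Thus, for small $\kap$,
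\[
h((1+t)\rho)\le h(\rho)+2t\big(h(\rho)-h(\rho/2)\big)\le(1+t/2)\,h(\rho).
\]
Dividing by $(1+t)\rho$ proves \eqref{eq:slack}.
\end{proof}

\subsection{Explicit solution of the reduced HJB equation}\label{sec:ren}

Define two distribution functions on $[0,\infty)$ by
\[
1-G(s)=\frac{\la}{a}\,\E(\vp-e^s)_+,\qquad 1-G_0(s)=\frac{T(Be^s)}{\kap}\,.
\]
Let $U=\sum_{k\ge0}G^{*k}$ be the renewal function of $G$, and let $V=G_0*U$ be the renewal function with delay $G_0$; both equal $0$ on $(-\infty,0)$. Because $G$ and $G_0$ have densities that are positive near $0$, $V$ increases continuously and strictly from $0$ to $\infty$ on $[0,\infty)$. Hence, we may define
\begin{equation}\label{eq:v}
\zeta(z)=V^{-1}(az),\qquad v(z)=\int_z^\infty e^{-\zeta(w)}\,dw,\qquad z\ge0 .
\end{equation}
The function $v$ is decreasing, convex, and continuously differentiable. It depends on $\kap$ only through $G_0$.

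\begin{lemma}\label{lem:exact}
For $z\ge0$, the maximum
\[
\Gamma(z)=\max_{0\le r\le z}\Big\{\vp r-\frac{v(z-r)-v(z)}{|v'(z)|}\Big\}
\]
is attained at $r^*(z,Y)$, in which $r^*(z,y)=z-V\big(\zeta(z)-\ln\pi'(y)\big)/a$. Moreover,
\begin{equation}\label{eq:exact}
\la\E\,\Gamma(z)=G_0(\zeta(z))=1-\frac1\kap\,T\Big(\frac{B}{|v'(z)|}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The expression in braces equals $\int_{z-r}^z\big(\vp-e^{\zeta(z)-\zeta(w)}\big)dw$. The integrand increases with $w$ and, for $w>0$, is positive exactly when $w>z-r^*(z,Y)$. Thus, $r^*$ is the maximizer, and $\Gamma(z)$ is the integral over $[0,z]$ of the positive part. By substituting $aw=V(s)$, we obtain
\[
\la\E\,\Gamma(z)=\int_0^{\zeta(z)}\big(1-G(\zeta(z)-s)\big)\,V(ds)=(V-G*V)(\zeta(z)).
\]
The renewal equation $V=G_0+G*V$ now gives \eqref{eq:exact}.
\end{proof}

We need estimates of $v$ that are uniform in $\kap$. Define $q=-v'/v$ and
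\[
\omega=\frac{\la\E(\vp\ln^2\vp)}{2H_2}-1,\qquad \omega_0=\int_0^\infty(1-G_0(s))\,ds\le L .
\]

\begin{lemma}\label{lem:v}
For $z\ge0$, we have $|\zeta(z)-H_2z|\le C$, $H_1\le q(z)\le C$, and
\begin{equation}\label{eq:vas}
|q(z)-H_2|\le Ce^{-\nu z},\qquad\big|\ln(H_2v(z))+H_2z-\omega+\omega_0\big|\le Ce^{-\nu z}.
\end{equation}
Also,
\begin{equation}\label{eq:v0}
\frac{\kap}{B}\,v(0)=\frac{\kap}{BH_1}\int_0^\infty e^{-s}G_0(ds)=\frac{\la}{H_1}\,\E\ln^+\frac{\pi(Y)}{B}\,.
\end{equation}
\end{lemma}

\begin{proof}
Stone \cite{St} proves the following: if a distribution on $[0,\infty)$ has a density, an exponentially bounded tail, and first two moments $\mu_1$ and $\mu_2$, then its renewal function equals $s/\mu_1+\mu_2/(2\mu_1^2)+\mO(e^{-\nu s})$ for some $\nu>0$. This result applies to $G$ because $(\vp-e^s)_+\le\vp^2e^{-s}$. Direct integration gives $\mu_1=H_2/a$, $\mu_2/(2\mu_1)=\omega$, and $\int e^{-s}G(ds)=1-H_1/a$. Hence, $\int_{[0,\infty)}e^{-s}U(ds)=a/H_1$, and
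\[
\big|U(s)-a(s+\omega)/H_2\big|\le Ce^{-\nu s},\qquad s\in\R;
\]
for negative $s$, this bound is trivial. Take $\nu<1/L$, convolve with $G_0$, and use \eqref{eq:Ttail} to obtain
\begin{equation}\label{eq:Vas}
\big|V(s)-a(s+\omega-\omega_0)/H_2\big|\le Ce^{-\nu s},\qquad s\ge0 .
\end{equation}
At $s=\zeta(z)$, this inequality gives first $|\zeta(z)-H_2z|\le C$ and then $\zeta(z)=H_2z-\omega+\omega_0+\mO(e^{-\nu z})$.

Next, $av(z)=\int_{\zeta}^\infty e^{-s}V(ds)$ with $\zeta=\zeta(z)$. At $z=0$, this identity yields \eqref{eq:v0}. In general, it yields
\[
\frac{a}{q(z)}=\int_0^\infty e^{-t}\big(V(\zeta+t)-V(\zeta)\big)\,dt .
\]
The right side is at most $a/H_1$ because $V(\zeta+t)-V(\zeta)\le U(t)$. By \eqref{eq:Vas}, it is at least $\int_0^\infty e^{-t}(at/H_2-C)_+\,dt>0$, and it equals $a/H_2+\mO(e^{-\nu z})$. We have proved the claims about $q$, and the remaining one follows from $v=e^{-\zeta}/q$.
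\end{proof}

\section{Asymptotics of the minimum probability of drawdown}\label{sec:main}

\subsection{Bounds for $\psi$}\label{sec:bounds}

For $K\ge2$, define
\begin{equation}\label{eq:upm}
g_\pm(z)=\frac{\gamma}{H_2}\int_0^z\Big(1\pm\frac1{(K\vee w)^{2}}\Big)dw,\qquad
\sigma_\pm=g_\pm'(0),\qquad
u_\pm(x)=\frac{\kap}{\sigma_\pm^2B}\,v\big(g_\pm(x/\kap)\big),
\end{equation}
for $x,z\ge0$, and let $u_\pm=1$ on $(-\infty,0)$. We always fix $K$ first and then take $\kap$ small; $C$ and $\nu$ depend on neither. By Lemma \ref{lem:rho}, we may assume
\[
\tfrac12K^{-2}\le\sigma_+-1\le2K^{-2},\qquad\tfrac12K^{-2}\le1-\sigma_-\le2K^{-2}.
\]
Because $u_\pm(0)\le C\kap$, both functions lie in $\mathcal U$. We drop the sign when it is clear from the context.

At the point $x=\kap z$, we have
\begin{equation}\label{eq:slope}
\frac1{|u'(x)|}=\frac{\sigma^2B\,e^{\zeta(g(z))}}{g'(z)}\,.
\end{equation}
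For $0\le r\le z$, let $j(r)=J(\kap r)/\kap$. If $z\le K$, then $g(z)=\sigma z$, and Lemma \ref{lem:exact} implies
\begin{equation}\label{eq:inner}
\max_{0\le r\le z}\Big\{j(r)+\frac{\eta\kap}2\,r^2\Big\}=\frac{\Gamma(\sigma z)}{\sigma}\le K\vp,\qquad\text{attained at }r=\frac{r^*(\sigma z,Y)}{\sigma}\,.
\end{equation}
To treat $z>K$, set $Q(w)=g'(w)\,q(g(w))$. We compare
\[
j(r)=\vp r-\frac{\eta\kap}2\,r^2-\frac{\exp\big(\int_{z-r}^zQ\big)-1}{Q(z)}
\qquad\text{with}\qquad
j_k(r):=\vp r-\frac{\eta\kap}2\,r^2-\frac{e^{kr}-1}{k}\,.
\]
From \eqref{eq:Lam}, $\la\E\max_{0\le r\le Y/\kap}j_k(r)=\Lambda(k/\kap)/\kap$.

\begin{lemma}\label{lem:outer}
If $K$ is large, then for $z>K$ and $0\le r\le z$, we have $\pm(Q_\pm(z)-\gamma)\ge\gamma z^{-2}/2$ and
\begin{equation}\label{eq:outer}
j(r)\le\vp r+C-\nu e^{\gamma r},\qquad\big|j(r)-j_{Q(z)}(r)\big|\le Cz^{-3}(1+r)^3e^{\gamma r}.
\end{equation}
\end{lemma}

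\begin{proof}
Lemma \ref{lem:v} gives $\nu\le Q\le C$ and
\[
Q_\pm(w)=\gamma\big(1\pm(K\vee w)^{-2}\big)+\mO(e^{-\nu w}),\qquad w\ge0 .
\]
The first claim follows, as do $\int_0^\infty|Q-\gamma|\le C$ and $z|Q(z)-\gamma|\le C$. Thus, both $\int_{z-r}^zQ$ and $Q(z)r$ are within $C$ of $\gamma r$. This proves the first inequality in \eqref{eq:outer}, and it bounds the left side of the second by $Ce^{\gamma r}|\Delta|$, in which $\Delta=\int_{z-r}^z(Q(w)-Q(z))\,dw$. If $r\le z/2$, then the integrand is at most $Cz^{-3}(1+r)$ in absolute value. If $r>z/2$, then $|\Delta|\le C\le8Cz^{-3}r^3$.
\end{proof}

In the first proposition, we show that $u_+$ gives a lower bound.

\begin{proposition}\label{prop:low}
If $K$ is large and $\kap$ is small, then $\hat u_+\le\psi$ on $\mD$.
\end{proposition}

\begin{proof}
We have $g'\le\sigma$, and $\sigma(1-u(0))\ge1$ for small $\kap$. Thus, \eqref{eq:slope} gives $(1-u(x))/|u'(x)|\ge Be^{\zeta(g(z))}$. By \eqref{eq:gen}, \eqref{eq:split}, and Lemma \ref{lem:comp}(i), it suffices to prove
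\begin{equation}\label{eq:goal}
\la\E\max_{0\le r\le z\wedge(Y/\kap)}j(r)\le G_0\big(\zeta(g(z))\big).
\end{equation}
For $z\le K$, this inequality follows from \eqref{eq:inner}, \eqref{eq:exact}, and $\sigma>1$.

Suppose $z>K$. At a maximizer $r$, we have $j(r)\ge j(0)=0$. The first inequality in \eqref{eq:outer} then gives $e^{\gamma r}\le C\vp(1+r)$, so $r\le C(1+\ln\vp)$. By the second,
\[
j(r)\le j_{Q(z)}(r)+Cz^{-3}\vp(1+\ln\vp)^4,
\]
and the last term is integrable because $\E(\vp^2)<\infty$. Since $Q(z)/\kap\ge(1+z^{-2}/2)\rho$, inequality \eqref{eq:slack} bounds the left side of \eqref{eq:goal} by $1-z^{-2}/8+Cz^{-3}$. By \eqref{eq:Ttail} and Lemma \ref{lem:v}, the right side is at least $1-Ce^{-\nu z}$. Hence, \eqref{eq:goal} holds for all $z>K$ if $K$ is large.
\end{proof}

For the upper bound, write $\sigma=\sigma_-$ and define
\begin{equation}\label{eq:RK}
R_K(x,y)=
\begin{cases}
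y,&x\le K\kap,\quad\pi(y)>Be^{\zeta(\sigma x/\kap)},\\[2pt]
y\wedge\dfrac{\kap}{\sigma}\,r^*(\sigma x/\kap,y),&x\le K\kap,\quad\pi(y)\le Be^{\zeta(\sigma x/\kap)},\\[6pt]
R^\rho(y)\wedge x,&x>K\kap .
\end{cases}
\end{equation}
Let $\mR_K$ be the strategy that retains $R_K(X_{t^-}-\alp M_t,\cdot)$ at time $t$.

\begin{proposition}\label{prop:up}
If $K$ is large and $\kap$ is small, then $\mR_K$ is admissible, and $\psi(\cdot,\cdot;\mR_K)\le\hat u_-$ on $\mD$.
\end{proposition}

\begin{proof}
Fix $x=\kap z$, and let $R=R_K(x,\cdot)$. By Lemma \ref{lem:comp}(ii), we must show that $\la\E J(R)\ge\kap$ and $p_R>\la\E R$.

\medskip\noindent{\it Case $z\le K$}: Let $t=Be^{\zeta(\sigma z)}$ and $E=\{\pi(Y)>t\}$; then, $1/|u'(x)|=\sigma t$. Define $W=\pi(Y)-\sigma t$ on $E$ and $W=J(R)$ off $E$. Clearly, $J(R)\ge W$. Off $E$, we have $R\le x$, so the convexity of $u$ on $[0,K\kap]$ gives $\pi(Y)-\pi(Y-R)-R\ge W$. Also, $\sigma\ge1-1/L$ for large $K$, so \eqref{eq:L} gives $\E(\pi(Y)-Y;E)\ge\E(W;E)$. Therefore, both requirements follow if we prove $\la\E W>\kap$.

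By \eqref{eq:L},
\[
\la\E(W;E)=T(t)+(1-\sigma)\la t\,\pr(E)\ge T(t)+\frac{1-\sigma}{L}\,\la\E(\pi(Y);E).
\]
On $E$, we have $Y\ge\pi^{-1}(t_0)$, so $\Gamma(\sigma z)/\sigma\le K\vp\le CK\pi(Y)$. Split the last term into two halves to obtain, for small $\kap$,
\[
\la\E(W;E)\ge\Big(1+\frac{1-\sigma}{2L}\Big)T(t)+\frac{\kap\la}{\sigma}\,\E\big(\Gamma(\sigma z);E\big).
\]
The function maximized in \eqref{eq:inner} is nonnegative between $0$ and its maximizer, and that maximizer is at most $K$. Thus, off $E$,
\[
\frac W\kap\ge\frac{\Gamma(\sigma z)}\sigma-\frac{\eta\kap K^2}2-K\vp\,\mathbf 1_{\{Y<K\kap\}} .
\]
By adding the two estimates and using \eqref{eq:exact}, we find
\[
\frac{\la\E W}{\kap}\ge\Big(1+\frac{1-\sigma}{2L}\Big)\frac{T(t)}\kap+\frac1\sigma\Big(1-\frac{T(t)}\kap\Big)-o(1)\ge1+\frac1{4LK^2}-o(1),
\]
in which $o(1)\to0$ as $\kap\downarrow0$, uniformly in $z\le K$.

\medskip\noindent{\it Case $z>K$}: Let $r_0=R^\rho/\kap$ and $r=r_0\wedge z=R/\kap$. Lemma \ref{lem:rho} gives $e^{\gamma r_0}\le\vp$ and $\E(r^2)\ge\E((r_0\wedge1)^2)\ge\nu$. Because $j_\gamma'\le\vp$, $\la\E j_\gamma(r_0)=1$, and $r_0-r\le r_0^4z^{-3}$, we have
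\[
\la\E j_\gamma(r)\ge1-Cz^{-3}.
\]
The derivative of $(e^{kr}-1)/k$ with respect to $k$ is at least $r^2/2$. Hence, Lemma \ref{lem:outer} implies
\[
j(r)\ge j_\gamma(r)+\frac{\gamma r^2}{4z^2}-Cz^{-3}\vp(1+\ln\vp)^3,
\]
so $\la\E j(r)\ge1+\nu z^{-2}-Cz^{-3}>1$ for large $K$. Finally, for large $K$,
\[
\frac{p_R-\la\E R}\kap=-1+\la\E\Big(j_\gamma(r)+\frac{e^{\gamma r}-1-\gamma r}\gamma\Big)\ge\nu-Cz^{-3}>0 .\qedhere
\]
\end{proof}

\subsection{Exact asymptotics of $\psi$}

We now combine the two propositions to obtain our main result. Define
\[
\Phi(x)=\frac\kap B\,v\Big(\frac{\rho x}{H_2}\Big),\qquad
\Psi(x,m)=\Phi(x-\alp m)+\frac{\alp}{1-\alp}\,\Phi\big((1-\alp)m\big),
\]
with $B$ given by \eqref{eq:B} and $v$ by \eqref{eq:v}.

\begin{theorem}\label{thm:main}
Under Assumption {\rm\ref{as}},
\[
\lim_{\kap\downarrow0}\ \sup_{(x,m)\in\mD}\left|\frac{\psi(x,m)}{\Psi(x,m)}-1\right|=0 .
\]
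Moreover, for each $\eps>0$, there exists $K$ such that $\psi(\cdot,\cdot;\mR_K)\le(1+\eps)\psi$ on $\mD$ for all small $\kap$.
\end{theorem}

\begin{proof}
Propositions \ref{prop:low} and \ref{prop:up} give $\hat u_+\le\psi\le\psi(\cdot,\cdot;\mR_K)\le\hat u_-$. From \eqref{eq:upm}, $|g_\pm(x/\kap)-\rho x/H_2|\le2/K$ for all $x\ge0$. Because $q\le C$, it follows that $|\ln(u_\pm/\Phi)|\le C/K$ on $[0,\infty)$. Because $u_\pm\le C\kap$ there, expanding \eqref{eq:hat} gives
\[
\hat u_\pm(x,m)=\big(1+\mO(\kap)\big)\big(u_\pm(x-\alp m)+\beta u_\pm((1-\alp)m)\big),
\]
uniformly on $\mD$. Thus, $\limsup_{\kap\downarrow0}\sup_\mD|\ln(\hat u_\pm/\Psi)|\le C/K$, and $K$ is arbitrarily large.
\end{proof}

Inserting \eqref{eq:v0} and \eqref{eq:vas} into Theorem \ref{thm:main} gives closed forms. One entropy governs the worst state, and the other governs the interior.

\begin{corollary}\label{cor}
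As $\kap\downarrow0$,
\[
\sup_\mD\psi\sim\psi(0,0)\sim\frac{\la\,\E\ln^+(\pi(Y)/B)}{(1-\alp)H_1}\,.
\]
For fixed $(x,m)$ with $\alp m<x<m$,
\[
\psi(x,m)\sim\frac{\kap\,e^{\omega-\omega_0}}{BH_2}\,e^{-\rho(x-\alp m)},\qquad\text{in which }\rho\sim\frac{H_2}\kap\,.
\]
For fixed $x=m>0$, the same formula holds with an additional factor of $1/(1-\alp)$. \qed
\end{corollary}

\begin{remark}
If $\E(\pi(Y)\mid Y>d)/\pi(d)\to1$ as $d\uparrow b$, then the hazard rate of $G_0$ goes to infinity uniformly. In that case, $\omega_0\to0$ and $\sup_\mD\psi\sim\kap/((1-\alp)BH_1)$. For example, if $\eta=0$ and $Y$ is exponential with mean $1$, then
\[
\sup_\mD\psi\sim\frac{\kap}{(1-\alp)\la(1+\theta)\big(\theta-\ln(1+\theta)\big)\ln(1/\kap)}\,.
\]
If $\eta>0$ and $Y$ is Pareto with index $k>2$, then $\sup_\mD\psi$ is of order $\kap^{k/(k-2)}$. \qed
\end{remark}

\begin{remark}
Near the drawdown level, $\mR_K$ leaves the largest claims uninsured and uses the saved premium to move away quickly. Truncated covers also arise in the one-period problem of Gajek and Zagrodny {\rm\cite{GZ}}. They are admissible in the model of {\rm\cite{ALMY}}; we do not treat the different problem in which indemnities must be nondecreasing. \qed
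\end{remark}

\subsection{Suboptimality of every constant treaty}

For the diffusion approximation, a constant treaty is optimal. The next theorem shows that, for small $\kap$, all constant treaties are far from optimal, including $R^\rho$.

\begin{theorem}\label{thm:const}
Under Assumption {\rm\ref{as}}, there exists $\nu>0$ such that, for all small $\kap$, all admissible retention functions $R$, and all $(x,m)\in\mD$,
\[
\psi(x,m;R)\ge\frac{\nu\,\pi^{-1}(B)}{\kap}\,\psi(x,m).
\]
Here, $\pi^{-1}(B)\uparrow b$ as $\kap\downarrow0$.
\end{theorem}

\begin{proof}
Let $f$ be the probability of ruin under $R$, with $f=1$ on $(-\infty,0)$. Then, $\psi(x,m;R)\ge f(x-\alp m)$, and $f$ satisfies the classical renewal equation $p_Rf(x)=\la\E\int_0^Rf(x-s)\,ds$ for $x\ge0$; see \cite[Section 5.3]{RSST}. Set $d=\pi^{-1}(B)$ and $k=(8L)^L$, and define $u\in\mathcal U$ by
\[
u(x)=\frac{e^{-\rho x}\big(1+e^{-\rho x/L}\big)}{2k\pi'(d)},\qquad x\ge0 .
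\]
We claim that $p_Ru(x)\le\la\E\int_0^Ru(x-s)\,ds$. By \eqref{eq:p}, this claim is equivalent to
\begin{equation}\label{eq:const}
\la\E\int_0^R\Big(\pi'(Y-s)-\frac{u(x-s)}{u(x)}\Big)ds\le\kap .
\end{equation}
The function $u$ is log-convex on $[0,\infty)$, and $|u'(x)|/u(x)\ge(1+t)\rho$ with $t=e^{-\rho x/L}/(2L)$. Thus, $u(x-s)/u(x)\ge e^{(1+t)\rho s}$ for $s\le x$. By \eqref{eq:Lam} and \eqref{eq:slack}, the range $s\le x$ contributes at most $\kap(1-t/4)$ to \eqref{eq:const}.

For $s>x$, we have $u(x-s)/u(x)\ge ke^{\rho x}\pi'(d)\ge\pi'(d')$, in which $d'=ke^{\rho x}d$. The integrand is, therefore, at most $\pi'(Y-s)\mathbf 1_{\{Y-s>d'\}}$. By \eqref{eq:Ttail}, this range contributes at most
\[
T(\pi(d'))\le T(ke^{\rho x}B)\le\kap k^{-1/L}e^{-\rho x/L}=\kap t/4,
\]
which proves \eqref{eq:const}.

It follows that $\sup(u-f)_+\le(\la\E R/p_R)\sup(u-f)_+$, so $u\le f$. Hence,
\[
\psi(x,m;R)\ge\frac{e^{-\rho(x-\alp m)}}{2k\pi'(d)}\,.
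\]
On the other hand, Theorem \ref{thm:main} and \eqref{eq:vas} give $\psi(x,m)\le C(\kap/B)e^{-\rho(x-\alp m)}$. The theorem follows from $B/\pi'(d)\ge d/2$.
\end{proof}

\section{Range of validity of the diffusion approximation}\label{sec:scaled}

\subsection{Scaled model}

The $n$-scaled model of \cite{ALMY} has Poisson rate $n\la$, claims $Y/\sn$, loadings $\theta/\sn$ and $\eta$, and income rate $c+(\sn-1)\la\E Y$. Write the retained claim as $R(Y)/\sn$. Then, $R$ is admissible if and only if $\mu_R:=p_R-\la\E R>0$, and Lemma \ref{lem:comp} applies with the operator
\begin{equation}\label{eq:Ln}
\mL_n^Ru(x)=\mu_Ru'(x)+n\la\,\E\Big(u\Big(x-\frac R\sn\Big)-u(x)+\frac R\sn\,u'(x)\Big).
\end{equation}
Let $\psi_n$ denote the minimum probability of drawdown in this model.

By Theorem 2.3 and Proposition 3.2 of \cite{ALMY}, the minimum probability $\psi_D$ for the diffusion approximation equals $\hat u$ with $u(x)=e^{-\rho_Dx}$. The optimal treaty $R_D$ and the coefficient $\rho_D$ satisfy
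\[
R_D=\frac{\vp-1}{\rho_D+\eta}\wedge Y,\qquad\mu_{R_D}=\frac{\la\rho_D}2\,\E(R_D^2).
\]
As $\kap\to0$, these relations imply $\rho_D\to\infty$, $\rho_DR_D\uparrow\vp-1$, and
\[
\kap\rho_D\to\chi:=\frac\la2\,\E\big((\vp-1)^2\big).
\]
Let $\psi_{D,n}$ denote the probability of drawdown under $R_D$ in the scaled model.

In this section, we assume that the mean excess of $Y$ is bounded, that is,
\begin{equation}\label{eq:me}
e_*:=\sup_{0\le d<b}\E(Y-d\mid Y>d)<\infty .
\end{equation}
The tail condition in \cite[Proposition 4.2]{ALMY}, under which the convergence theorems of that paper are stated, implies \eqref{eq:me}. Let $T_0(d)=\la\E(Y-d)_+$. From \eqref{eq:me}, $T_0(d+s)\le e^{-s/e_*}T_0(d)$; in particular, $Y$ has an exponential moment. Define $d_n$ by
\[
T_0(d_n)=\kap/\sn .
\]
Then, $d_n\to b$. By considering $b<\infty$ and $b=\infty$ separately, we see that, for each $\delta\in(0,1)$,
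\begin{equation}\label{eq:rapid}
\frac{T_0((1+\delta)d_n)}{T_0(d_n)}\to0,\qquad\frac{T_0((1-\delta)d_n)}{d_n^2\,T_0(d_n)}\to\infty .
\end{equation}

\subsection{Joint limit as $n\to\infty$ and $\kap\to0$}

\begin{theorem}\label{thm:cross}
Assume \eqref{eq:me}. Let $c$ depend on $n$ in such a way that
\[
\kap\to0\qquad\text{and}\qquad\frac{\chi\,d_n}{\kap\sn}\to\ell\in[0,\infty].
\]
Let $w(x)=e^{-\rho_Dx}/(1+\ell)$ for $x\ge0$. Then, $\sup_\mD|\psi_n-\hat w|\to0$, and
\begin{equation}\label{eq:gap}
\lim_{n\to\infty}\sup_\mD|\psi_D-\psi_n|=\lim_{n\to\infty}\sup_\mD(\psi_{D,n}-\psi_n)=1-\frac1{1+\ell}\,.
\end{equation}
In particular, the diffusion approximation is uniformly valid, and its treaty is uniformly asymptotically optimal, if and only if $\ell=0$.
\end{theorem}

\begin{proof}
Write $\hat u=F\big(u(x-\alp m),u((1-\alp)m)\big)$, in which $F(s,t)=1-(1-s)(1-t)^\beta$. On the triangle $0\le t\le s\le1$, $F$ is nondecreasing and Lipschitz. Thus, uniformly close nonincreasing functions $u$ have uniformly close transforms $\hat u$. In Steps 1--3, we fix $\delta\in(0,1/2)$, take $n$ large, and finally let $\delta\downarrow0$. Constants may depend on $\delta$ and $\ell$.

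\medskip\noindent{\it Step} 1 (the treaty $R_D$): Let $u(x)=e^{-\varrho x}$ for $x\ge0$, with $\varrho=(1-\delta)\rho_D$. Because $u(x)\le e^{-\varrho x}$ for $x<0$,
\[
\mL_n^{R_D}u\le\frac{\la\rho_D|u'|}2\,\E\Big(R_D^2\big((1-\delta)e^{(\vp-1)/\sn}-1\big)\Big).
\]
By dominated convergence, $\rho_D^2$ times the last expectation converges to $-\delta\E((\vp-1)^2)<0$. Lemma \ref{lem:comp}(ii), therefore, gives
\begin{equation}\label{eq:step1}
\psi_n\le\psi_{D,n}\le\psi_D+o(1),\qquad\text{uniformly on }\mD .
\end{equation}
Also, $\psi_{D,n}(\alp m,m)$ is at least the probability of ruin from zero surplus. Because $\mu_{R_D}/\E R_D$ is bounded,
\begin{equation}\label{eq:bdry}
\psi_{D,n}(\alp m,m)\ge\frac{\sn\la\E R_D}{\sn\la\E R_D+\mu_{R_D}}\to1 .
\end{equation}

\medskip\noindent{\it Step} 2 (lower bound): We may assume $\ell<\infty$, so $d_n=o(\sn)$. For $x\ge0$, let
\[
u(x)=A_ne^{-\varrho x},\qquad\varrho=\frac{(1+\delta)\chi}\kap,\qquad\frac1{A_n}=1+\frac{(1+\delta)\varrho d_n}\sn\,.
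\]
As in \eqref{eq:gen}, $\mL^R_nu=|u'|(\kap-\la\E J_n)$, in which
\[
J_n=(\vp-1)R-\frac\eta2R^2+\sn R-n\,\frac{u(x-R/\sn)-u(x)}{|u'(x)|}\,.
\]
If $R\le\sn x$, then $J_n\le(\vp-1)R-\varrho R^2/2\le(\vp-1)^2/(2\varrho)$. If $R>\sn x$, then the choice of $A_n$ gives $J_n\le\pi(Y)+\sn\big(Y-(1+\delta)d_n\big)$. Let $d'=(1+\delta/2)d_n$ and $Z=(Y-d')_+$. For large $n$, we have $\pi(d')\le\sn\delta d_n/2$ and $\pi'(d')\le\sn$, so the last bound is at most $2\sn(Z+Z^2)$. By \eqref{eq:rapid},
\[
\la\E(Z+Z^2)\le(1+2e_*)T_0(d')=o(\kap/\sn).
\]
Hence, $\la\E J_n\le\kap/(1+\delta)+o(\kap)\le\kap$ for all $R$ and $x$. Lemma \ref{lem:comp}(i) gives $\psi_n\ge\hat w-o(1)$.

\medskip\noindent{\it Step} 3 (upper bound): The case $\ell=0$ follows from \eqref{eq:step1}, so suppose $0<\ell<\infty$. Let $N_n=T_0((1-\delta)d_n)/T_0(d_n)$. By \eqref{eq:rapid}, we can choose $k_n\to\infty$ with $d_n=o(k_n)$ and $k_n^2=o(n\wedge N_n)$. Set $\eps_n=\sqrt{d_n/k_n}$ and, for $x\ge0$,
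\[
u(x)=A_ne^{-\varrho x}+\eps_ne^{-k_nx/\kap},\qquad\varrho=\frac{(1-\delta)\chi}\kap,\qquad\frac1{A_n}=1+\frac{(1-2\delta)\varrho d_n}\sn\,.
\]
The limit of $A_n$ lies in $(0,1)$, so $u\in\mathcal U$ for large $n$. Let $R_0=\min\{Y,\,\kap(\vp-1)/\chi,\,K\kap\}$. For a large fixed $K$ and large $n$,
\[
\mu_{R_0}\ge(1-\delta/2)\kap,\qquad\frac{\la\varrho}2\,\E(R_0^2)\le(1-\delta)\kap .
\]
Set $x_1=K\kap/\sn$ and $x_2=\kap/\sqrt{k_n}$. For $x\ge x_1$, we have $x-R_0/\sn\ge0$. Taylor's formula then shows that, for $R=R_0$, the second term in \eqref{eq:Ln} has a nonnegative integrand and is at most
\begin{equation}\label{eq:second}
(1-\delta+o(1))\,\kap\varrho A_ne^{-\varrho x}+k_n^2e^{-k_nx/\kap}.
\end{equation}
We choose the retention separately in three regions.

For $x\ge x_2$, retain $R_0$. Then, $\mL_n^{R_0}u(x)\le-\nu e^{-\varrho x}+k_n^2e^{-k_nx/\kap}<0$.

For $x_1\le x<x_2$, retain $Y$ if $Y>(1-\delta)d_n$, and retain $R_0$ otherwise. This retention $R$ is admissible because $R\ge R_0$ implies $\mu_R\ge\mu_{R_0}$. Since $\varrho x_2\to0$, we have $\kap|u'(x)|\ge\nu$ and $\sn(1-u(x))/|u'(x)|\le(1-\delta)d_n$. Thus, claims above $(1-\delta)d_n$ contribute at most
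\[
-\sn\,|u'(x)|\,T_0((1-\delta)d_n)\le-\nu N_n
\]
to the second term in \eqref{eq:Ln}. By \eqref{eq:second}, the other claims contribute $\mO(k_n^2)=o(N_n)$, so $\mL_n^Ru(x)<0$.

For $x<x_1$, buy no reinsurance. Because $d_n/\kap$ is of order $\sn$, we have $|u'(x)|/\sn\ge\nu\eps_nk_n/d_n\to\infty$. Thus, $\mL_n^Yu(x)\le-\sn\la\,|u'(x)|\,\E Y+n\la<0$.

Lemma \ref{lem:comp}(ii) now gives $\psi_n\le\hat w+o(1)$.

If $\ell=\infty$, fix $\ell'\in(0,\infty)$. The ratio $\chi d_n/(\kap\sn)$ is continuous and decreasing in $\kap$, and it goes to $0$ for fixed $\kap$ because $d_n=\mO(\ln n)$ in that case. Hence, it equals $\ell'$ at some $\kap'\ge\kap$, with $\kap'\to0$. Lowering $\kap'$ to $\kap$ only increases $\mu_R$, so the function and retentions constructed for $\kap'$ also satisfy Lemma \ref{lem:comp}(ii) for $\kap$. Letting $\ell'\to\infty$ gives $\sup_\mD\psi_n\to0$.

\medskip\noindent{\it Step} 4 (proof of \eqref{eq:gap}): Let $A=1/(1+\ell)$. The difference $F(s,t)-F(As,At)\ge0$ is affine in $s\in[t,1]$. At $s=1$, it equals $(1-A)(1-At)^\beta\le1-A$. At $s=t$, it equals $(1-At)^{\beta+1}-(1-t)^{\beta+1}$, which is at most $1-A$ by the convexity of $(1-t)^{\beta+1}$. Thus, $\sup_\mD|\psi_D-\hat w|=1-A$, and this value is approached along $x=\alp m$ as $m\to\infty$. Together with \eqref{eq:step1} and \eqref{eq:bdry}, this proves \eqref{eq:gap}.
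\end{proof}

\begin{remark}
For bounded claims, $\ell=\lim\chi b/(\kap\sn)$, so the diffusion approximation is valid exactly when $\kap\sn\to\infty$. For exponential claims with mean $1$, we have $d_n=\ln(\la\sn/\kap)$. If $\kap=k\,n^{-1/2}\ln n$, then $\ell=\chi/k$, and the worst-case loss from using the diffusion treaty converges to $\chi/(k+\chi)$. \qed
\end{remark}

\end{document}
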